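# The breakdown point of the cone-constrained principal component in orthogonally invariant noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—The breakdown point of PCA in invariant noise is determined by the T-transform of the noise spectrum. We extend this result to the principal component computed under an arbitrary convex cone constraint. For real, orthogonally invariant noise whose spectrum and largest eigenvalue converge, and bounded signals of rank o(n), we reduce the constrained problem to one involving a single random vector. When the rank is fixed, and the cone contains the strongest signal but does not itself reveal the signal subspace, we obtain the biases and the breakdown point in closed form. They depend only on the T-transform and on the statistical dimension of the cone.**

## I. Introduction

Principal components lose their correlation with the signal below a critical SNR. Nadakuditi and Benaych-Georges [1], [2] located this point for general invariant noise, extending the Wishart transition of [3]. Later work allows full-rank deformations [4] and rank o(n) [5], and gives convergence rates for regular spectra [6]. In all these results the Rayleigh quotient is maximized over the whole space.

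Often the signal is known to lie in a convex cone, and the maximization is restricted accordingly. For Gaussian noise, Montanari and Richard [7] found the exact asymptotics for the nonnegative orthant, and Deshpande, Montanari and Richard [8] studied other cones and bounded the risk in terms of the statistical dimension. The Gaussian comparison inequalities behind the exact results are not available for general invariant noise. For such noise, prior information has been studied through message passing and the replica method, with entrywise priors [9], [10].

This paper treats every closed convex cone and every real noise model of [1]. It provides 1) the exact asymptotics of the constrained principal component for bounded signals of rank o(n), with a closed-form breakdown point under three conditions on the cone (Section III), and 2) a derivation from a finite-dimensional inequality that compares a cone with a subspace of random dimension (Section IV). Taking the cone to be $\mathbb R^n$ recovers Theorems 3.1–3.3 of [1] for the leading eigenpair. Section V gives applications. We consider only the real case and only global maximizers, and we make no claim about computing them.

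## II. A constrained sample covariance matrix model

Throughout, *cone* means a closed convex cone in $\mathbb R^n$ other than $\{0\}$. Examples are the nonnegative vectors, the monotone vectors, and the vectors within a given acute angle of a nominal direction. For a symmetric matrix $M$ and a cone $C$, put
$$\lambda(M,C)=\max\{v^TMv:\ v\in C,\ \|v\|=1\}.$$

### A. Model and assumptions

As in [1], the sample covariance matrix is
$$S_n=(I+P_n)^{1/2}X_n(I+P_n)^{1/2},\qquad P_n=\sum_{j=1}^r\sigma_ju_ju_j^T,$$
where $\sigma_1\ge\dots\ge\sigma_r>0$ and $U=[u_1,\dots,u_r]$ has orthonormal columns. Our standing assumptions are:

- $X_n$ is real and positive semidefinite, and its law is invariant under orthogonal conjugation.
- Almost surely, the empirical eigenvalue distribution of $X_n$ converges weakly to a non-random $\mu$ with mean $\bar t>0$, and $\lambda_1(X_n)$ converges to a finite constant $b$.
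- $P_n$ is deterministic, $r=o(n)$, and $\bar\sigma=\sup_n\|P_n\|<\infty$.

We do not require $b$ to belong to the support of $\mu$. Given deterministic cones $C_n$, the *constrained principal component* $\hat v$ is any unit vector attaining $\lambda(S_n,C_n)$. We often drop the index $n$.

### B. Descriptors of the cone and of the noise

Let $\Pi_C$ be the Euclidean projection onto $C$. It is 1-Lipschitz, and for $y\in\mathbb R^n$ and $v\in C$,
$$\langle y,v\rangle\le\langle\Pi_Cy,v\rangle,\qquad \langle y,\Pi_Cy\rangle=\|\Pi_Cy\|^2,\qquad \|\Pi_Cy\|=\max_{w\in C,\ \|w\|\le1}\langle y,w\rangle. \tag{1}$$
Let $g$ be uniform on the unit sphere of $\mathbb R^n$. The normalized statistical dimension [11] of $C$ is
$$\delta(C)=\mathbb E\|\Pi_Cg\|^2\in[0,1].$$
It equals $k/n$ for a $k$-dimensional subspace and $1/2$ for the orthant.

For $z>b$, let
$$T(z)=\int\frac{t}{z-t}\,d\mu(t),\qquad H(z)=\frac{z}{1+T(z)}=\Big(\int\frac{d\mu(t)}{z-t}\Big)^{-1}.$$
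By Cauchy–Schwarz, $H'\ge1$ and $H''\le0$, strictly unless $\mu$ is a point mass. By Jensen's inequality $z-H(z)\ge\bar t$, and $z-H(z)\to\bar t$ as $z\to\infty$. Define
$$B(\delta)=\inf_{z>b}\{z-(1-\delta)H(z)\}=\inf_{z>b}\ z\,\frac{T(z)+\delta}{T(z)+1},\qquad 0\le\delta\le1. \tag{2}$$
The function $B$ is nondecreasing, concave and upper semicontinuous, hence continuous. It satisfies $B(0)=\bar t$ and $B(1)=b$.

For $\delta>0$, the convex function in braces, extended by continuity to $z=b$, has a unique minimizer $z_\delta\in[b,\infty)$. We set
$$\sigma_{\rm BREAK}(\delta)=\delta/T(z_\delta^+),$$
with $1/\infty=0$. Since $z_1=b$, the value $\sigma_{\rm BREAK}(1)=1/T(b^+)$ is the breakdown point of [1].

## III. Characterizing the constrained breakdown point

In the first three theorems, $r$ and $\sigma_1,\dots,\sigma_r$ do not depend on $n$. Fix $i\le r$, write $\sigma=\sigma_i$, and assume:

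- **(C1)** $\delta(C_n)\to\delta\in(0,1]$.
- **(C2)** $u_i\in C_n$, and $C_n$ is orthogonal to $u_1,\dots,u_{i-1}$.
- **(C3)** $\mathbb E\|U^T\Pi_{C_n}g\|\to0$.

For $i=1$, condition (C2) only says that the constraint is correct. For $i>1$ it also says that the preceding sources have been nulled. Condition (C3) says that projecting pure noise onto the cone does not reveal the signals. All three conditions are removed in Theorem 3.4.

**Theorem 3.1 (Bias and breakdown of the constrained eigenvalue).** Under (C1)–(C3),
$$\lambda(S_n,C_n)\xrightarrow{\rm a.s.}\begin{cases}\dfrac{\delta(1+\sigma)}{\delta+\sigma}\,T^{-1}(\delta/\sigma)&\text{if }\sigma>\sigma_{\rm BREAK}(\delta),\\[2mm] B(\delta)&\text{otherwise.}\end{cases}$$

**Theorem 3.2 (Bias of the constrained component).** Assume (C1)–(C3) and $\sigma>\sigma_{\rm BREAK}(\delta)$, and put $z_*=T^{-1}(\delta/\sigma)$. Then

a)
$$\sum_{j:\ \sigma_j=\sigma}\langle\hat v,u_j\rangle^2\xrightarrow{\rm a.s.}s_*:=\frac{1-(1-\delta)H'(z_*)}{(\sigma+\delta)H'(z_*)-\sigma}\in(0,1];$$

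b) $\langle\hat v,u_j\rangle\to0$ almost surely whenever $\sigma_j\ne\sigma$.

**Theorem 3.3 (Breakdown of the constrained component).** Assume (C1)–(C3). If $\sigma<\sigma_{\rm BREAK}(\delta)$, then
$$\|U^T\hat v\|\xrightarrow{\rm a.s.}0.$$
The same holds at $\sigma=\sigma_{\rm BREAK}(\delta)$, provided that $z_\delta>b$ or $T'(b^+)=-\infty$.

For $C_n=\mathbb R^n$ and $i=1$, the conditions hold with $\delta=1$. The limits become $\rho=T^{-1}(1/\sigma)$ and $s_*=-(1+\sigma)/(\sigma^2\rho T'(\rho))$. The latter agrees with [1, Theorem 3.2] after the similarity transformation from $X_n(I+P_n)$ to $S_n$. (The expression printed in [1, Section III-A] lacks a factor $\sigma\rho$ in its denominator.)

Theorem 3.3 holds for every fixed rank and needs a condition on $T'$ only at the critical point. Without constraints, this can also be seen from spectral measures, in the spirit of [12]. Discontinuous transitions, which occur when $T'(b^+)$ is finite, are discussed in [13].

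### A. Extension to arbitrary cones and growing rank

For $q\ge1$ and $0\le\omega\le1$, define
$$\Phi(q,\omega)=q\,B(\omega^2/q)=\inf_{z>b}\{q\,(z-H(z))+\omega^2H(z)\}.$$
This function is continuous and nondecreasing in $\omega$, and
$$\Phi(q',\omega)\ge\Phi(q,\omega)+\bar t\,(q'-q)\qquad\text{for }q'\ge q. \tag{3}$$
For unit vectors $v$, put
$$A(v)=\Phi\big(1+v^TP_nv,\ \langle g,v\rangle_+\big),\qquad A^*=\max_{v\in C_n,\ \|v\|=1}A(v).$$

**Theorem 3.4 (Reduction to one random vector).** Under the standing assumptions alone, for any deterministic cones $C_n$, the following hold almost surely.

a) $\lambda(S_n,C_n)-A^*\to0$.

b) There are unit vectors $v_n\in C_n$ such that $A^*-A(v_n)\to0$ and $\|P_n^{1/2}(v_n-\hat v)\|\to0$.

c) Suppose also that $r$ and the $\sigma_j$ are fixed, and that $\varphi(t)=\lim_n\mathbb E\|\Pi_{C_n}(Ut+g)\|$ exists for all $t\in\mathbb R^r$. Let
$$\mathcal D=\{(m,\omega)\in\mathbb R^r\times[0,\infty):\ \langle t,m\rangle+\omega\le\varphi(t)\text{ for all }t\}.$$
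Then
$$\lambda(S_n,C_n)\to\max_{(m,\omega)\in\mathcal D}\Phi\Big(1+\sum_j\sigma_jm_j^2,\ \omega\Big),$$
and every limit point of $U^T\hat v$ is the $m$-component of a maximizer.

The idea of replacing a Gaussian matrix by random vectors goes back to Gordon [14]; see also [15]. Theorem 3.4 is such a replacement for an arbitrary noise spectrum.

### B. Connection with conic integral geometry

Let $C$ be a polyhedral cone and $\gamma$ a standard Gaussian vector. Let $V$ be the dimension of the face of $C$ whose relative interior contains $\Pi_C\gamma$. The probabilities $p_k(C)=\mathbb P(V=k)$ are the conic intrinsic volumes [11]. Write $X^{(k)}$ for the leading $k\times k$ block of $X$.

**Theorem 3.5 (Comparison with subspaces).** Let $X$ be any real symmetric $n\times n$ random matrix whose law is orthogonally invariant. For every polyhedral cone $C$ and every Borel set $E\subset\mathbb R$,
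$$\mathbb P\big(\lambda(X,C)\in E\big)\le2\sum_{k=1}^np_k(C)\,\mathbb P\big(\lambda_1(X^{(k)})\in E\big). \tag{4}$$

Equality holds when $C$ is a ray, so the constant 2 is optimal. Since $E$ is arbitrary, (4) controls both tails. The proof sums products of internal and external angles over the faces of $C$. This device is familiar from the work of Donoho and Tanner [16], and critical points on faces are counted in a similar way in the tube method [17].

## IV. Derivation of the breakdown point

We use concentration of measure in the following form [18]. If $f$ is $L$-Lipschitz on the unit sphere, or on $SO(n)$ with the Frobenius norm, then for $n\ge3$
$$\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cnt^2/L^2}, \tag{5}$$
where $c>0$ is absolute.

### A. Proof of the comparison with subspaces

For a face $F$ of $C$, let $L=\operatorname{span}F$ and $N_F=C^\circ\cap L^\perp$, where $C^\circ$ is the polar cone. Let $\alpha_F$ be the standard Gaussian measure of $F$ in $L$, and $\beta_F$ that of $N_F$ in $L^\perp$. The point $\Pi_C\gamma$ lies in the relative interior of $F$ exactly when $\Pi_L\gamma$ does and $\Pi_{L^\perp}\gamma\in N_F$. In that case $\Pi_C\gamma=\Pi_L\gamma$. Hence
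$$p_k(C)=\sum_{\dim F=k}\alpha_F\beta_F. \tag{6}$$

Suppose first that $X$ has a density. Fix a face $F$ of dimension $k\ge1$. Almost surely, the largest eigenvalue $\lambda_F$ of the compression of $X$ to $L$ is simple. Let $v_F\in L$ be its unit eigenvector, with a uniformly random sign, and put
$$w_F=Xv_F-\lambda_Fv_F\in L^\perp.$$
If $k<n$, then $w_F\neq0$ almost surely.

Conjugating $X$ by $O_1\oplus O_2\in O(L)\times O(L^\perp)$ preserves its law and sends $(\lambda_F,v_F,w_F)$ to $(\lambda_F,O_1v_F,O_2w_F)$. Given $\lambda_F$, the directions of $v_F$ and $w_F$ are therefore independent and uniform. Also, $\lambda_F$ has the law of $\lambda_1(X^{(k)})$. Thus
$$\mathbb P(\lambda_F\in E,\ v_F\in F,\ w_F\in N_F)=\alpha_F\beta_F\,\mathbb P(\lambda_1(X^{(k)})\in E). \tag{7}$$
This remains true for $k=n$, where $w_F=0$ and $\beta_F=1$.

Now let $v$ attain $\lambda=\lambda(X,C)$, and let $F$ be the face whose relative interior contains $v$. Then $v$ is a local maximizer of the Rayleigh quotient on $L$. On a subspace such a maximizer is global, so $\lambda=\lambda_F$ and $v=\pm v_F$.

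For $y\in C$, differentiating the quotient along $v+ty$ at $t=0^+$ gives $\langle Xv-\lambda v,y\rangle\le0$. Hence $Xv-\lambda v\in N_F$. So if $\lambda\in E$, the event in (7) occurs for some face and for one of the two pairs $\pm(v_F,w_F)$. A union bound and (6) give (4).

For general $X$, apply this to $X+\varepsilon W$, where $W$ is an independent GOE matrix. For bounded continuous $f\ge0$, letting $\varepsilon\to0$ gives
$$\mathbb Ef(\lambda(X,C))\le2\sum_{k\ge1}p_k(C)\,\mathbb Ef(\lambda_1(X^{(k)})).$$
This inequality between finite measures is (4). ∎

### B. The noise-only problem

**Proposition 4.1.** Let $\mathcal K_n$ be deterministic finite families of cones with $\log|\mathcal K_n|=o(n)$. Then
$$\max_{K\in\mathcal K_n}\big|\lambda(X_n,K)-B(\delta(K))\big|\xrightarrow{\rm a.s.}0.$$

*Proof.* Given its eigenvalues, $X_n$ has the law of $O\Lambda O^T$, with $\Lambda$ diagonal and $O$ Haar distributed on $SO(n)$. Put
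$$h_k=\mathbb E[\lambda_1(X_n^{(k)})\mid\Lambda],$$
which is nondecreasing in $k$. We show that every cone behaves like a subspace of the same statistical dimension. We then identify $h_k$ by solving the problem for one family of cones.

*Step 1: the face dimension concentrates.* This is known [11], [19]; we include a short proof. Let $K$ be polyhedral. By the description preceding (6), given $V=k$, the variable $Y=\|\Pi_K\gamma\|$ has the $\chi_k$ law. For $k\ge1$,
$$\mathbb E(\chi_k-\sqrt k)^2\le\mathbb E(\chi_k^2-k)^2/k=2.$$
So $|Y-\sqrt V|\le2$ with conditional probability at least $1/2$, given $V$.

The variable $Y$ is a 1-Lipschitz function of $\gamma$, and $\mathbb EY^2=n\delta(K)$. Gaussian concentration gives $|\mathbb EY-\sqrt{n\delta(K)}|\le1$ and $\mathbb P(|Y-\mathbb EY|>t)\le2e^{-t^2/2}$. Consequently
$$\mathbb P\big(|\sqrt V-\sqrt{n\delta(K)}|>t+3\big)\le4e^{-t^2/2}. \tag{8}$$

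*Step 2: cones behave like subspaces.* Fix $\varepsilon>0$ and condition on a value of $\Lambda$ with $\|\Lambda\|\le b+1$. We claim that for large $n$ and every cone $K$, with probability at least $1-e^{-c'n}$,
$$\text{there is }k\ge1\text{ with }|k/n-\delta(K)|\le2\varepsilon\text{ and }|\lambda(X_n,K)-h_k|\le2\varepsilon. \tag{9}$$
Here $c'>0$ and the required size of $n$ depend only on $\varepsilon$ and $b$.

For polyhedral $K$, apply (4) to the complement $E$ of the union of the intervals $[h_k-\varepsilon,h_k+\varepsilon]$ over $k\ge1$ with $|k/n-\delta(K)|\le\varepsilon$. The indices outside this window have exponentially small total weight, by (8). For indices inside it, $\mathbb P(\lambda_1(X_n^{(k)})\in E)$ is exponentially small by (5), because $\lambda_1(X_n^{(k)})$ is $2\|\Lambda\|$-Lipschitz in $O$. This proves (9) with $\varepsilon$ in place of $2\varepsilon$.

For general $K$, use the polyhedral cone generated by a sufficiently fine net of the unit vectors of $K$. By (1), this changes $\delta(K)$ by at most $\varepsilon$, and it changes $\lambda(X_n,K)$ by at most $\varepsilon$, uniformly in $O$.

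*Step 3: circular cones.* Fix a deterministic sequence $\Lambda$ whose spectrum converges as in Section II-A. For $d\in(0,1)$ and a unit vector $e$, let
$$K=\{v:\ \langle e,v\rangle\ge\sqrt{1-d}\,\|v\|\}.$$
By (1), $\|\Pi_Kg\|=\sqrt d+O(|\langle e,g\rangle|)$, so $\delta(K)\to d$. We show that $x=\lambda(X_n,K)$ converges to $B(d)$ in probability.

Let $H_e(z)=1/(e^T(z-X_n)^{-1}e)$. The spectral measure $\mu_e$ of $X_n$ at $e$ converges weakly to $\mu$ in probability, by (5). Moreover,
$$z-H_e(z)=\int\frac{t\,d\mu_e(t)}{1-t/z}\Big/\int\frac{d\mu_e(t)}{1-t/z}.$$
Fix $\eta>0$. For $z\ge b+\eta/2$, the integrands are uniformly bounded and equicontinuous on $[0,b+\eta/4]$, and the denominator is at least 1. Hence $H_e-H\to0$ in probability, uniformly on $[b+\eta/2,\infty)$.

For $z>\lambda_1(X_n)$ and unit $v\in K$, Cauchy–Schwarz gives
$$1-d\le\langle e,v\rangle^2\le v^T(z-X_n)v/H_e(z).$$
Thus $x\le z-(1-d)H_e(z)$. Choosing $z>b$ nearly optimal in (2) gives $x\le B(d)+o_P(1)$.

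For the reverse bound we use the S-lemma [20]. It states that if $M_1,M_2$ are symmetric, $M_2$ has a positive eigenvalue, and $v^TM_2v\ge0$ implies $v^TM_1v\ge0$, then $M_1\succeq\tau M_2$ for some $\tau\ge0$. Apply it to
$$M_1=xI-X_n,\qquad M_2=ee^T-(1-d)I,$$
noting that $\{v:v^TM_2v\ge0\}=K\cup(-K)$. With $z=x+\tau(1-d)+\eta$, we obtain $z-X_n\succeq\eta I+\tau ee^T$.

In particular $z\ge\lambda_1(X_n)+\eta$. Testing the inequality on $(z-X_n)^{-1}e$ gives $\tau\le H_e(z)$. Therefore
$$x\ge z-(1-d)H_e(z)-\eta\ge B(d)-\eta-o_P(1).$$
Since $\eta$ is arbitrary, $x\to B(d)$ in probability.

*Step 4: conclusion.* Compare Step 3 with (9). For each $d\in(0,1)$ there are integers $k_n$ with $k_n/n\to d$ and $h_{k_n}\to B(d)$. The same holds at the endpoints, because $h_1=\operatorname{Tr}\Lambda/n\to B(0)$ and $h_n=\lambda_1(X_n)\to B(1)$. Since $h_k$ is monotone and $B$ is continuous,
$$\max_k|h_k-B(k/n)|\to0. \tag{10}$$
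The left side is a function of $\Lambda$ alone, so (10) holds almost surely for the random spectra.

By a union bound and Borel–Cantelli, almost surely (9) holds for all $K\in\mathcal K_n$ once $n$ is large. Combine this with (10) and let $\varepsilon\to0$. ∎

For subspaces, and $b=\max\operatorname{supp}\mu$, the limit $B(\delta)$ is the known upper edge of the free compression of $\mu$ [21], [22]. The proof above does not use that fact.

### C. Adding the signal: proof of Theorem 3.4

Write $\Sigma=I+P$. For unit $v$, define
$$q(v)=v^T\Sigma v,\qquad R(v)=\frac{v^TSv}{q(v)},\qquad R'(v)=B\Big(\frac{\langle g,v\rangle_+^2}{q(v)}\Big).$$
Then $v^TSv=q(v)R(v)$ and $A(v)=q(v)R'(v)$. Also $0\le R\le\lambda_1(X)$ and $\bar t\le R'\le b$. We cover $C$ by convex subcones on which $q$ has a useful lower bound.

Fix $\varepsilon>0$. Let $\mathcal N$ be an $\varepsilon/2$-net, containing 0, of the ball of radius $\sqrt{\bar\sigma}$ in the range of $P$. Since $r=o(n)$, we may take $\log|\mathcal N|=o(n)$. For $a\in\mathcal N$, let
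$$C_a=\{v\in C:\ \langle a,P^{1/2}v\rangle\ge\|a\|^2\|v\|\},\qquad K_a=\Sigma^{1/2}C_a.$$
These are closed convex cones, and we discard those equal to $\{0\}$. With maxima taken over unit vectors,
$$\max_{C_a}R=\lambda(X,K_a),\qquad\|\Pi_{K_a}g\|=\max_{v\in C_a}\frac{\langle\Sigma^{1/2}g,v\rangle_+}{\sqrt{q(v)}}.$$

By (5), almost surely $\|\Pi_{K_a}g\|^2-\delta(K_a)\to0$ uniformly in $a$. Likewise $\|\Sigma^{1/2}g-g\|\le\sqrt{\bar\sigma}\,\|U^Tg\|\to0$. As $B$ is monotone and uniformly continuous, Proposition 4.1 yields
$$\max_{a\in\mathcal N}\Big|\max_{C_a}R-\max_{C_a}R'\Big|\xrightarrow{\rm a.s.}0. \tag{11}$$

Next, every unit $v\in C$ lies in some $C_a$ with $\|a-P^{1/2}v\|\le\varepsilon$. To see this, put $y=P^{1/2}v$. If $\|y\|\le\varepsilon$, take $a=0$. Otherwise take $a\in\mathcal N$ within $\varepsilon/2$ of $y-\varepsilon y/(2\|y\|)$. Then $\|a-y\|\le\varepsilon$ and $\|a-y/2\|\le\|y\|/2$. The last inequality says that $\langle a,y\rangle\ge\|a\|^2$.

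Every unit $v'\in C_a$ satisfies $\|P^{1/2}v'\|^2\ge\|a\|^2+\|P^{1/2}v'-a\|^2$. For $v$ and $a$ as above, it follows that
$$q(v')\ge q(v)+\|P^{1/2}(v'-v)\|^2-\kappa\varepsilon,\qquad\kappa=6\sqrt{\bar\sigma}. \tag{12}$$

*Parts a) and b).* Take $v=\hat v$, and let $v'$ maximize $R'$ on the corresponding $C_a$. By (11), $R'(v')\ge R(\hat v)-o(1)$. So (12) gives
$$A(v')\ge\lambda(S,C)+\bar t\,\|P^{1/2}(v'-\hat v)\|^2-\kappa b\varepsilon-o(1).$$
Now take for $v$ a maximizer of $A$, and maximize $R$ on its subcone. The same argument gives
$$\lambda(S,C)\ge A^*-\kappa b\varepsilon-o(1).$$
Together these imply $|\lambda(S,C)-A^*|\le\kappa b\varepsilon+o(1)$ and
$$\min_{v'\in C,\ \|v'\|=1}\Big\{A^*-A(v')+\bar t\,\|P^{1/2}(v'-\hat v)\|^2\Big\}\le2\kappa b\varepsilon+o(1).$$
Letting $\varepsilon\to0$ along a sequence proves a) and b).

*Part c).* Since $\varphi(t)\le\sqrt{1+\|t\|^2}$, the set $\mathcal D$ is a compact subset of the unit ball. By (5) and Lipschitz continuity in $t$, almost surely $\|\Pi_C(Ut+g)\|\to\varphi(t)$ locally uniformly.

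For unit $v\in C$, (1) and Jensen's inequality give
$$\langle t,U^Tv\rangle+\langle g,v\rangle\le\|\Pi_C(Ut+g)\|,\qquad\langle t,U^Tv\rangle\le\|\Pi_CUt\|\le\mathbb E\|\Pi_C(Ut+g)\|.$$
So all limit points of $(U^Tv,\langle g,v\rangle_+)$ lie in $\mathcal D$. Hence $\limsup A^*$ is at most the stated maximum.

Conversely, fix $(m,\omega)\in\mathcal D$ and consider the closed convex set
$$\mathcal D_n=\{(U^Tv,\omega'):\ v\in C,\ \|v\|\le1,\ \omega'\le\langle g,v\rangle\}.$$
Suppose that $(m,\omega)$ is at distance at least $\varepsilon$ from $\mathcal D_n$. By separation, there is a unit vector $(t,s)$ with $s\ge0$ and
$$\langle t,m\rangle+s\omega\ge\|\Pi_C(Ut+sg)\|+\varepsilon.$$
The inequality persists with $s$ replaced by $s'=s+\varepsilon/2$ and the margin replaced by $\varepsilon/2$. Dividing by $s'$ contradicts $(m,\omega)\in\mathcal D$ for large $n$, since $t/s'$ stays bounded.

Thus there are $v_n\in C$ with $\|v_n\|\le1$, $U^Tv_n\to m$ and $\liminf\langle g,v_n\rangle\ge\omega$. Normalize $v_n$, or replace it by any unit vector of $C$ if it is zero. This decreases neither $v_n^TPv_n$ nor $\langle g,v_n\rangle_+$, which gives the matching lower bound on $\liminf A^*$. Part c) now follows from a) and b). ∎

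### D. The phase transition: proofs of Theorems 3.1–3.3

Let $y=\Pi_Cg$. By (C1), (C3) and (5), almost surely $\|y\|^2\to\delta$ and $\|U^Ty\|\to0$. For unit $v\in C$, put
$$s(v)=\|U^Tv\|^2,\qquad\Delta(v)=\sum_{j\ge i}(\sigma-\sigma_j)\langle u_j,v\rangle^2\ge0.$$
By (C2), $v^TPv=\sigma s(v)-\Delta(v)$. By (1),
$$\langle g,v\rangle\le\langle y,v\rangle\le\|U^Ty\|+\|y\|\sqrt{1-s(v)}.$$
Using (3), we obtain, uniformly in $v$,
$$A(v)\le f(s(v))-\bar t\,\Delta(v)+o(1),\qquad f(s):=\Phi\big(1+\sigma s,\sqrt{\delta(1-s)}\big). \tag{13}$$

For $s\in[0,1]$, the vector $\sqrt s\,u_i+\sqrt{1-s}\,y/\|y\|$ belongs to $C$, and its norm tends to 1. After normalization its $A$-value tends to $f(s)$, because $\langle g,y\rangle=\|y\|^2$ and $\langle g,u_i\rangle\to0$. Theorem 3.4 a) therefore gives
$$\lambda(S,C)\to\max_{0\le s\le1}f(s).$$

Suppose that $f$ has a unique maximizer $s_0$. By (13), the vectors $v_n$ of Theorem 3.4 b) satisfy $s(v_n)\to s_0$ and $\Delta(v_n)\to0$. Since $\sigma_r>0$ is fixed, $U^T(v_n-\hat v)\to0$, so the same limits hold for $\hat v$.

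It remains to maximize $f$. As $z-H=HT$, we have $f(s)=\inf_{z>b}\psi(z,s)$, where
$$\psi(z,s)=z-(1-\delta)H(z)+sH(z)\big(\sigma T(z)-\delta\big) \tag{14}$$
$$\phantom{\psi(z,s)}=(1+\sigma s)z-\big(1-\delta+(\sigma+\delta)s\big)H(z). \tag{15}$$
By (15), $\psi$ is convex in $z$.

*Above the breakdown point.* Here $z_*=T^{-1}(\delta/\sigma)>z_\delta$. By (14), $\psi(z_*,s)$ does not depend on $s$, and it equals $z_*\delta(1+\sigma)/(\delta+\sigma)$. So $f(s)$ is at most this number. By convexity, equality holds exactly when $\partial_z\psi(z_*,s)=0$, that is, when
$$1+\sigma s=\big(1-\delta+(\sigma+\delta)s\big)H'(z_*). \tag{16}$$
The unique solution is $s_*$. It is positive because $z_*>z_\delta$ implies $(1-\delta)H'(z_*)<1$. It is at most 1 because $H'\ge1$. This proves Theorem 3.2 and the first case of Theorem 3.1.

*At or below the breakdown point.* Here $T(z_\delta^+)\le\delta/\sigma$ is finite, so $H(z_\delta^+)>0$. Letting $z\downarrow z_\delta$ in (14) gives
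$$f(s)\le B(\delta)+sH(z_\delta^+)\big(\sigma T(z_\delta^+)-\delta\big)\le B(\delta)=f(0).$$
This completes the proof of Theorem 3.1. If $\sigma<\sigma_{\rm BREAK}(\delta)$, the second inequality is strict for $s>0$, so 0 is the unique maximizer.

Finally let $\sigma=\sigma_{\rm BREAK}(\delta)$. If $z_\delta>b$, the argument leading to (16) applies with $z_*=z_\delta$, and the unique solution is $s=0$. If $z_\delta=b$ and $T'(b^+)=-\infty$, then $H'(b^+)=+\infty$. For $s>0$, (15) then gives $\partial_z\psi(b^+,s)=-\infty$, so $f(s)<\psi(b^+,s)=f(0)$. This proves Theorem 3.3. ∎

## V. Applications and extensions

**Wishart noise.** Let $c$ be the limiting ratio of sensors to snapshots. In terms of $\tau=T(z)\in(0,1/\sqrt c)$, we have $H=c+1/\tau$ and $z-H=1+c\tau$. Under (C1)–(C3), our formulas give
$$B(\delta)=(1+\sqrt{c\delta})^2,\qquad\sigma_{\rm BREAK}(\delta)=\sqrt{c\delta},\qquad s_*=\frac{1-c\delta/\sigma^2}{1+c\delta/\sigma}.$$
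So the constraint lowers the breakdown point by the factor $\sqrt\delta$.

**Nonnegative signals.** For the orthant, $\delta=1/2$. Conditions (C1)–(C3) hold with $i=1$ when $u_1\ge0$ and $\|u_j\|_1=o(\sqrt n)$ for all $j$. In Wishart noise we recover the threshold $\sqrt{c/2}$ of [7], and Theorems 3.1–3.3 give its counterpart for every noise spectrum.

For a dense signal, take $r=1$ and suppose that the empirical law of the entries of $\sqrt n\,u_1$ converges, with second moments, to the law of $\xi$. Then Theorem 3.4 c) applies with $\varphi(t)^2=\mathbb E(t\xi+Z)_+^2$, where $Z$ is an independent standard Gaussian variable.

**A correct constraint can create a breakdown.** Let $\mu$ be uniform on $[a,b]$, with $0\le a<b$. Then $T(b^+)=\infty$, so unconstrained PCA has breakdown point 0. But $H'(b^+)=\infty$, so $z_\delta>b$ and $\sigma_{\rm BREAK}(\delta)>0$ for every $\delta\in(0,1)$. For this noise, imposing nonnegativity on a sufficiently weak, sparse, nonnegative signal destroys a correlation that ordinary PCA retains.

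**The role of (C3).** Let $r=1$, assume (C1), and suppose that $\mathbb E\langle u_1,\Pi_Cg\rangle\to p>0$. Testing $v=\Pi_Cg/\|\Pi_Cg\|$ gives $A^*\ge\Phi(1+\sigma p^2/\delta,\sqrt\delta)-o(1)$. On the other hand, $A(v)\le\Phi(1+\sigma\langle u_1,v\rangle^2,\sqrt\delta)+o(1)$ for all unit $v\in C$. By (3) and Theorem 3.4 b),
$$\liminf\langle u_1,\hat v\rangle^2\ge p^2/\delta\qquad\text{for every fixed }\sigma>0.$$
In this situation there is no breakdown at all.

**Unions of cones.** Parts a) and b) of Theorem 3.4 remain true when $C_n$ is a union of $e^{o(n)}$ cones. One forms the subcones $C_a$ inside each piece, and the proof is unchanged. This covers unimodal vectors and vectors with $o(n)$ nonzero entries.

**The Donoho–Tanner boundary.** Suppose that the smallest eigenvalue of $X_n$ converges almost surely to a constant $a$, and that $\delta(C_n)\to\delta$. Applying Proposition 4.1 to the positive part of $(b+1)I-X_n$ gives
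$$\min_{v\in C_n,\ \|v\|=1}v^TX_nv\xrightarrow{\rm a.s.}\sup_{z<a}\Big\{z-(1-\delta)\Big(\int\frac{d\mu(t)}{z-t}\Big)^{-1}\Big\}.$$
If $a=0$, put $z=-\eta$. The expression in braces is positive exactly when $\int\eta(t+\eta)^{-1}d\mu<1-\delta$. Hence the limit is positive if and only if $\delta<1-\mu(\{0\})$.

When $X_n$ is the Gram matrix of a sensing matrix and $C_n$ is a descent cone of the $\ell_1$ norm, this is the Donoho–Tanner boundary in the form given in [11]. The display also gives the exact limit of the squared restricted minimum singular value. Lower bounds on this quantity were obtained for Gaussian matrices in [14] and for random partial isometries in [23].

## VI. Conclusion

For real invariant noise, we have extended the breakdown theorem of [1] for the leading eigenpair from $\mathbb R^n$ to arbitrary convex cones and to bounded signals of rank o(n). Under (C1)–(C3), a cone performs asymptotically like a subspace of the same statistical dimension, and the breakdown point is $\delta/T(z_\delta^+)$. The geometry of the constraint then enters through one number, while the noise enters through its whole T-transform. The subspace and sparse-recovery transitions, compared by analogy in [1], both follow from inequality (4).
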